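# Invitation Incentives Rule Out Every Constant Approximation of the Core

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider cooperative games in which some initial players bring in others by private invitations. A reward distribution mechanism should make inviting everyone a dominant strategy, which is called diffusion incentive compatibility (DIC). It should also keep the resulting coalition from breaking apart. We show that these goals conflict even in totally balanced games, where a core allocation exists whoever is invited. For every large $m$, there is such a game on a forest with $m$ initial players in which every efficient DIC mechanism fails badly at some profile: a coalition that could produce almost the whole value alone receives an $O(\log\log m/\log m)$ fraction of it.

We also find the exact guarantee in terms of a structural parameter. On profiles where removing at most $b$ players destroys all value, a DIC mechanism can promise every coalition $1/b$ of its own value, in every monotone game and every network. No larger fraction is possible in general. For mechanisms that depend only on the permission game and also resist joint withholding, the best guarantee in totally balanced games on forests lies between $\Omega(m^{-1/2})$ and $O((\log m/m)^{1/3})$.

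## 1 Introduction

Many teams are assembled through personal contacts. In data collection, question answering and social mobilization [12], a few people learn of a task and pass it on to their friends. The organizer must then give the participants a reason to recruit, although a recruit may compete with her inviter. The organizer must also keep the team together, because a group that can do the task without the others will leave if it is paid too little.

Zhang and Zhao [14] formalized the first requirement as *diffusion incentive compatibility* (DIC). They met it by applying a weighted Shapley value to the game restricted by the invitations. The second requirement is expressed by the *core*, which their paper does not address. Zhao [16] later asked which combinations of the desirable properties of coalitional games can be achieved in this setting.

The two requirements should be compared on games where each is achievable alone. We therefore concentrate on *totally balanced* games, in which every set of participants has a core allocation. One cannot expect to select such an allocation exactly. Young [13] showed that no rule selects from the core and is also coalitionally monotonic, and Housman and Clark [7] showed this for four players. These small examples leave open whether a mild relaxation removes the conflict. For instance, could a DIC mechanism give every coalition half of what it can earn alone, or one percent?

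We show that no constant fraction is possible. Call a mechanism *$\rho$-stable* if every coalition receives at least $\rho$ times the value it can produce using its own members and their invitations. All mechanisms below are efficient, and all negative results use totally balanced games on forests of stars. Our contributions are the following.

- **No constant guarantee.** With $m$ initial players, a DIC mechanism can guarantee only $\rho=O(\log\log m/\log m)$. This holds even if it knows the characteristic function and every possible invitation in advance. The underpaid coalition can produce a $1-o(1)$ fraction of the total value.
- **An exactly optimal mechanism.** The *blocking number* is the least number of players whose removal destroys all value. Dividing the value among a smallest such set is DIC in all monotone games and networks. It is $1/b$-stable when the blocking number is at most $b$, and the constant $1/b$ is optimal for every $b$.
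- **A nearly tight logarithmic bound.** Consider games that fractionally pack unit-value teams, where each team contains its members' possible inviters. With $L$ available teams, the same mechanism is $1/(1+\ln L)$-stable. This is optimal up to a factor $O(\log\log L)$.
- **Joint withholding.** For superadditive games on forests, we give a $1/(2\sqrt m+1)$-stable mechanism under which no group can make all its members better off by withholding. Among mechanisms with this property that depend only on the permission game, the guarantee is $O((\log m/m)^{1/3})$. If groups can also use side payments, the optimal guarantee is $\Theta(1/m)$.

For individual DIC we do not determine the order of the guarantee as a function of $m$ alone. On totally balanced games on forests, it lies between $\Omega(m^{-1/2})$ and $O(\log\log m/\log m)$. Our mechanisms use fixed tie-breaking, and we make no claim about their running time.

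Several other lines of work are related. Permission games were introduced in [4], and we use the disjunctive version [5]. Zhang and Tang [15] give core-selecting rewards for the special case of query networks. The approximate core is due to Faigle and Kern [3]. Bachrach et al. [1] show that stabilizing a superadditive game may require a subsidy factor of order $\sqrt n$, which comes from empty cores and not from incentives. Kumabe and Yoshida [9] trade core approximation against Lipschitz continuity. Immorlica, Mahdian and Mirrokni [8] prove limits on cross-monotonic cost sharing by averaging over symmetric instances. We also use such averaging, but DIC constrains only the reward of the player who deviates, so it needs a different construction.

Section 2 sets up the model and Section 3 presents the mechanisms. Section 4 proves the main impossibility theorem and derives a quantitative form of Young's theorem. Section 5 turns to groups.

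## 2 The Model

Let $N$ be a finite set of potential players, and let $\mathcal I\subseteq N$ be the set of $m$ initial players. A directed graph $G$ on $N$, with no edge entering $\mathcal I$, lists the possible invitations. We call $G$ a *forest* if it consists of disjoint trees rooted at the initial players. A *profile* $\theta$ assigns to each player $i$ a subset $\theta_i$ of her out-neighbours. Both true types and reports are profiles.

The characteristic function $v:2^N\to\mathbb R_{\ge0}$ is monotone, with $v(\emptyset)=0$. A mechanism may know $v$ and $G$, which only strengthens the negative results. Our own mechanisms do not use $G$.

For a coalition $S$, let $\alpha_\theta(S)$ consist of the members that can be reached from $S\cap\mathcal I$ by invitations of $\theta$ inside $S$. The players who join are $J_\theta=\alpha_\theta(N)$. The *permission game*
$$w_\theta(S)=v(\alpha_\theta(S))$$
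gives the value that $S$ can produce alone. For a vector $x$, we write $x(S)=\sum_{i\in S}x_i$.

**Definition 1.** A *mechanism* assigns to each profile a vector $\phi^\theta\in\mathbb R^N_{\ge0}$ that vanishes outside $J_\theta$. It is *efficient* if $\phi^\theta(N)=v(J_\theta)$ for all $\theta$.

We say that $\theta'$ is a *withholding by $D$* from $\theta$ if $\theta'_i\subseteq\theta_i$ for $i\in D$ and $\theta'_i=\theta_i$ for all other players. In that case,
$$w_{\theta'}\le w_\theta,\qquad\text{and}\qquad w_{\theta'}(S)=w_\theta(S)\ \text{ if } S\cap D=\emptyset. \tag{1}$$

**Definition 2.** A mechanism is *diffusion incentive compatible* (DIC) if $\phi^\theta_i\ge\phi^{\theta'}_i$ whenever $\theta'$ is a withholding by $\{i\}$ from $\theta$. It is *group-DIC* if, for every withholding by a nonempty set $D$, this inequality holds for some $i\in D$.

**Definition 3.** A mechanism is *$\rho$-stable at $\theta$* if $\phi^\theta(S)\ge\rho\, w_\theta(S)$ for all $S\subseteq N$. It is *$\rho$-stable* if this holds at every profile.

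An efficient, $1$-stable mechanism selects from the core of $w_\theta$. A game $v$ is *totally balanced* if every $U\subseteq N$ has a vector $y\ge0$ with $y(U)=v(U)$ and $y(S)\ge v(S)$ for all $S\subseteq U$. Taking $U=J_\theta$ shows that such a game admits an efficient, $1$-stable allocation at every profile. It is also superadditive.

**Definition 4.** A set $K$ is *blocking* at $\theta$ if $w_\theta(N\setminus K)=0$. The *blocking number* $b(\theta)$ is the smallest size of a blocking set.

Our hard instances belong to a standard class of linear production games [11].

**Definition 5.** Fix a family of nonempty sets, called *teams*. In its *packing game*, $v(S)$ is the largest total weight that can be put on the teams inside $S$ so that each player carries weight at most $1$. The teams are *closed* if each contains all in-neighbours in $G$ of its members. A team is *available* at $\theta$ if it lies in $J_\theta$.

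**Lemma 1.** *A packing game is monotone and totally balanced, and*
$$v(S)=\min\{y(S): y\ge0,\ y(T)\ge1\text{ for every team }T\subseteq S\}.$$
*If the teams are closed, then $w_\theta$ is the packing game of the teams available at $\theta$.*

*Proof.* Monotonicity is clear, and the formula is linear programming duality. An optimal $y$ for $U$ is feasible for every subset of $U$, which gives total balancedness. A closed team contains every invitation path to any of its members. Hence it lies in $\alpha_\theta(S)$ exactly when it lies in $J_\theta\cap S$. ∎

## 3 Stability with Diffusion Incentives

### 3.1 The Permission Shapley Value Is Not in the Core

**Example 1.** Let $\mathcal I=\{1,2,3\}$, and let player 1 invite player 4. Take the packing game of the teams $\{2,4\}$ and $\{3,4\}$. The permission game has value $1$ on $\{1,2,4\}$, $\{1,3,4\}$ and $N$, and value $0$ elsewhere. Its Shapley value is $(5/12,\,1/12,\,1/12,\,5/12)$. The coalition $\{1,2,4\}$ receives $11/12$ and prefers to leave.

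In this example, paying the whole value to player 1 or to player 4 would be stable. Each of them forms a blocking set, which suggests the following mechanism.

### 3.2 Paying the Gatekeepers

Fix an order on the subsets of $N$ in which smaller sets come first. The *gatekeeper mechanism* divides $v(J_\theta)$ equally among the members of the first blocking set $K_\theta$. If $v(J_\theta)=0$, this set is empty and nobody is paid.

**Theorem 1.** *For every monotone game and every network, the gatekeeper mechanism is efficient and group-DIC. At each profile with $v(J_\theta)>0$, it is $1/b(\theta)$-stable. In a packing game with closed teams, it is also $1/(1+\ln L)$-stable at each profile with $L\ge1$ available teams.*

*Proof.* A smallest blocking set lies in $J_\theta$, so the mechanism is well defined and efficient.

Suppose every member of $D$ strictly gains by a withholding $\theta'$ from $\theta$. All of them are paid at $\theta'$, so $D\subseteq K_{\theta'}$. By (1), $K_{\theta'}$ is blocking at $\theta$, and $K_\theta$ is blocking at $\theta'$. Each is first among the blocking sets of its profile, so the two sets coincide. Since $v(J_{\theta'})\le v(J_\theta)$, nobody gains, a contradiction.

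If $w_\theta(S)>0$, then $S$ meets $K_\theta$. It therefore receives at least $v(J_\theta)/b(\theta)\ge w_\theta(S)/b(\theta)$.

For the last claim, Lemma 1 shows that the blocking sets are the sets meeting all available teams. It also shows that $v(J_\theta)$ is the minimum weight of a fractional cover of these teams. Lovász [10] proved that the minimum size of a set meeting all edges of a hypergraph is at most $1+\ln d$ times the fractional minimum, where $d$ is the maximum degree. Here $d\le L$, so each gatekeeper receives at least $1/(1+\ln L)$. Thus $(1+\ln L)\phi^\theta$ gives weight at least $1$ to every available team, and Lemma 1 proves the claim. ∎

### 3.3 A Square-Root Guarantee in Forests

The blocking number can be as large as $m$. In a forest we can do better than $1/m$. For $S\subseteq\mathcal I$, let
$$V(S)=w_\theta\big(S\cup(N\setminus\mathcal I)\big)$$
be the value of the reported trees rooted in $S$. Fix an initial player, say player 1, and put $\mathcal I^-=\mathcal I\setminus\{1\}$ and $q=\sqrt m$.

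Call a nonempty subset of $\mathcal I^-$ *small* if it has at most $q$ members. Scan the small sets in decreasing order of $V$, breaking ties by a fixed order. Select each set that is disjoint from those already selected. A scan of this kind is used for matching games in [9]. Since singletons are small, each $i\in\mathcal I^-$ belongs to exactly one selected set $S(i)$.

The *greedy mechanism* pays
$$\phi_i^\theta=\frac{V(S(i))+V(\mathcal I^-)/q}{2q+1}\qquad(i\in\mathcal I^-).$$
Player 1 receives the rest of $v(J_\theta)$, and non-initial players receive nothing.

**Theorem 2.** *For every monotone superadditive game on a forest, the greedy mechanism is efficient, group-DIC and $1/(2\sqrt m+1)$-stable.*

*Proof.* Disjoint sets of initial players have disjoint trees. By superadditivity, the values of the selected sets sum to at most $V(\mathcal I^-)$. The numerators above therefore sum to at most $qV(\mathcal I^-)+mV(\mathcal I^-)/q=2qV(\mathcal I^-)$. Hence player 1 receives at least $v(J_\theta)/(2q+1)$.

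For stability, take a coalition $S$ and let $S_0=S\cap\mathcal I$, so that $w_\theta(S)\le V(S_0)$. The claim is immediate if $S_0$ is empty or contains player 1. If $|S_0|>q$, the second terms of its members' numerators sum to at least $V(\mathcal I^-)\ge V(S_0)$. Otherwise $S_0$ is small, and it meets a selected set of value at least $V(S_0)$.

Now suppose all members of $D$ strictly gain by withholding, and let $V'$ be the resulting game. Then $D\subseteq\mathcal I$. The report of player 1 does not affect the other rewards and withholding cannot raise the total, so $D\ne\{1\}$.

Let $S_1,S_2,\dots$ be the sets selected under $V$, in order, and let $S_j$ be the first that meets $D$. By (1), the values of $S_1,\dots,S_{j-1}$ are unchanged and no value increases. These sets are therefore also the first $j-1$ selections under $V'$. A player $i\in S_j\cap D$ now lies in a selected set $S'$ disjoint from them, so $V'(S')\le V(S')\le V(S_j)$. Also $V'(\mathcal I^-)\le V(\mathcal I^-)$. Thus $i$ does not gain, a contradiction. ∎

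## 4 The Limit of Stability

The gatekeeper mechanism ignores most of the structure of the game. We now show that its guarantee nevertheless cannot be improved.

**Theorem 3.** *Let $2\le g<k$ and $h\ge2$ be integers, and put $\lambda=(k-1)/(k-g)$. There is a packing game with closed teams, on a forest of stars with at most $2(kh)^g$ initial players, with the following property. For every efficient DIC mechanism, there are a profile $\theta$ and a coalition $T$ such that*
$$1\le w_\theta(T)\le v(J_\theta)\le\lambda\qquad\text{and}\qquad \phi^\theta(T)\le\lambda\Big(\frac1g+\frac kh\Big).$$
*At this profile, $b(\theta)\le g$, at most $2(kh)^g$ teams are available, and each initial player invites at most one player.*

The idea is to build profiles in which a set $A$ of $k$ players can produce value together with any one of $g$ disjoint groups. A stable mechanism must pay $A$ well. However, each member of $A$ could have reached her position by withholding, starting from a profile in which she is only one of $h$ candidates. DIC then forces her reward to be small.

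The difficulty is to do this for all members of $A$ at all these profiles while keeping the total value close to $1$. Teams that arise at one profile persist at neighbouring profiles unless the deviating player belongs to them. We choose the $g$ groups so that each team disappears before $A$ has changed much.

### 4.1 Positions and Arrangements

Let $\Gamma$ be the free product of $k$ cyclic groups $\Gamma_1,\dots,\Gamma_k$ of order $h$. A non-identity element of $\Gamma_t$ is a *letter of colour $t$*. Every element of $\Gamma$ is a unique reduced word, meaning that consecutive letters have different colours.

The set $\Omega$ of *positions* consists of $k$ central positions $o_1,\dots,o_k$ and a position $[\gamma]$ for each reduced word $\gamma$ of length $1,\dots,g$. Let $W_r$ be the set of positions of words of length $r$. Then $|\Omega|\le\sum_{r=1}^g(kh)^r\le2(kh)^g$.

Let $\Gamma_t$ act on $\Omega$ as follows.

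- It acts by left multiplication on $\{o_t\}\cup\{[a]:a\in\Gamma_t,\ a\ne1\}$, where $o_t$ stands for the identity.
- For each word $\omega$ of length $1,\dots,g-1$ whose first letter is not of colour $t$, it acts by left multiplication on $\{[a\omega]:a\in\Gamma_t\}$.
- It fixes all remaining positions, including every $o_s$ with $s\ne t$.

The sets listed are disjoint, so this is an action of $\Gamma_t$. The $k$ actions extend to an action of $\Gamma$. Truncating a tree in this way is a familiar method of constructing finite graphs of large girth; see, e.g., [2]. Applying the letters of a word from right to left gives two facts:

- **(F1)** If $\gamma$ has length between $1$ and $g$ and its last letter has colour $t$, then $\gamma o_t=[\gamma]$.
- **(F2)** If $\gamma$ has no letter of colour $t$, then $\gamma o_t=o_t$.

Take $|\mathcal I|=|\Omega|$. An *arrangement* is a bijection $u:\Omega\to\mathcal I$. For $\gamma\in\Gamma$, the arrangement $u\gamma$ is defined by $(u\gamma)(x)=u(\gamma x)$. Put
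$$A(u)=\{u(o_1),\dots,u(o_k)\},\qquad Z_r(u)=u(W_r)\quad(1\le r\le g).$$
These $g+1$ sets are nonempty and pairwise disjoint.

A *cell of colour $t$* is a set $Q=\{ua:a\in\Gamma_t\}$. The cells of colour $t$ partition the arrangements. The $h$ arrangements in such a cell put $h$ different players at $o_t$ and agree on the other central positions. Let $A(Q)$ be the set of the $k-1$ players at those other positions.

A *plan* is a pair $p=(f,r)$, where $f$ is an arrangement and $1\le r\le g$. Write $A(p)=A(f)$ and $Z(p)=Z_r(f)$. The plan is *open at $u$* if $u=f\gamma$ for some word $\gamma$ of length less than $r$. It is *open at a cell* if it is open at some arrangement in the cell.

**Lemma 2.** *Let $Q$ be a cell of colour $t$, and let $p$ be a plan that is open at $Q$.*

1. *$A(p)$ contains all but at most $g-1$ members of $A(Q)$.*
2. *If $u\in Q$ and $p$ is not open at $u$, then $u(o_t)\in Z(p)$.*

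*Proof.* Let $p=(f,r)$, and choose $f\gamma\in Q$ with $\gamma$ of length less than $r$. At most $g-1$ colours occur in $\gamma$. For every other colour $s$, (F2) gives $(f\gamma)(o_s)=f(o_s)$. This proves the first claim.

For the second, write $u=f\gamma a$ with $a\in\Gamma_t$. Since $p$ is not open at $u$, the element $\gamma a$ has length at least $r$. It must therefore be a reduced word of length exactly $r$ ending in the letter $a$. By (F1), $u(o_t)=f([\gamma a])\in Z_r(f)$. ∎

### 4.2 The Game and the Profiles

We need one fixed game in which invitations determine which plans can be carried out. The invitations must also not reveal which player has deviated. We achieve both by sharing one parity bit per plan among the members of $Z(p)$, as in additive secret sharing.

Let $\mathcal P$ be the set of plans. For each $i\in\mathcal I$ and each vector $\xi\in\mathbb F_2^{\mathcal P}$, create a player $e(i,\xi)$ whom only $i$ can invite. For every plan $p$ and all vectors $(\xi_i)_{i\in Z(p)}$ with $\sum_{i\in Z(p)}\xi_i(p)=1$ in $\mathbb F_2$, create the team
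$$A(p)\cup Z(p)\cup\{e(i,\xi_i):i\in Z(p)\}.$$
These teams are closed. Let $v$ be their packing game. The set of potential invitees is very large, but at most $m$ of them join at any profile that we use.

A *table* $\sigma=(\sigma_i)_{i\in\mathcal I}$ assigns a vector in $\mathbb F_2^{\mathcal P}$ to each initial player. Let $X$ be an arrangement or a cell. The table *fits* $X$ if, for every plan $p$,
$$\sum_{i\in Z(p)}\sigma_i(p)=1\iff p\text{ is open at }X.$$
Fitting tables exist, since each $Z(p)$ is nonempty and different plans involve different coordinates.

For a table that fits $X$, define the profile $\theta(X,\sigma)$ as follows. The members of $A(X)$ invite nobody, and every other initial player $i$ invites only $e(i,\sigma_i)$.

**Lemma 3.** *At every profile $\theta=\theta(X,\sigma)$, we have $v(J_\theta)\le\lambda$ and $b(\theta)\le g$, and at most $2(kh)^g$ teams are available.*

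*Proof.* Let $Q=X$ if $X$ is a cell, and otherwise let $Q$ be any cell containing $X$. An available team for a plan $p$ must use the vectors $\xi_i=\sigma_i$. Hence $p$ is open at $X$, and so at $Q$, and each plan has at most one available team.

By Lemma 2(1), every available team contains at least $k-g$ members of $A(Q)$. Giving weight $1/(k-g)$ to each member of $A(Q)$ shows, by Lemma 1, that $v(J_\theta)\le\lambda$. Moreover, any $g$ members of $A(Q)$ meet every available team, so they form a blocking set.

Finally, there are at most $2(kh)^{g-1}$ words of length less than $g$. Thus at most $h\cdot g\cdot2(kh)^{g-1}\le2(kh)^g$ plans are open at $Q$. ∎

### 4.3 Every DIC Mechanism Underpays a Team

*Proof of Theorem 3.* Draw an arrangement $u$ uniformly at random, and then draw a table $\sigma$ uniformly among those that fit $u$. Let $\theta=\theta(u,\sigma)$.

Fix a colour $t$. Let $Q$ be the cell of colour $t$ containing $u$, and let $j=u(o_t)$. Obtain $\sigma'$ from $\sigma$ by flipping $\sigma_j(p)$ for every plan $p$ that is open at $Q$ but not at $u$. By Lemma 2(2), $j\in Z(p)$ for each such plan. Hence $\sigma'$ fits $Q$.

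For fixed $u$, the map $\sigma\mapsto\sigma'$ is a bijection from the tables that fit $u$ to those that fit $Q$. The conditional distribution of $\sigma'$ given $u$ therefore depends only on $Q$. It follows that, given $(Q,\sigma')$, the arrangement $u$ is uniform in $Q$. In particular, $j$ is uniform over $h$ different players.

The tables $\sigma$ and $\sigma'$ differ only in the vector of $j$, and $A(u)=A(Q)\cup\{j\}$. So $\theta$ arises from $\theta^+=\theta(Q,\sigma')$ when $j$ withholds her single invitation. At $\theta^+$, the $h$ possible players $j$ together receive at most $\lambda$, by Lemma 3. DIC now gives
$$\mathbb E\big[\phi^\theta_j\big]\le\mathbb E\big[\phi^{\theta^+}_j\big]\le\frac{\lambda}{h}. \tag{2}$$
Summing over the $k$ colours, we can fix an outcome $(u,\sigma)$ with $\phi^\theta(A(u))\le k\lambda/h$.

Each of the plans $(u,1),\dots,(u,g)$ is open at $u$, and $Z_r(u)$ is disjoint from $A(u)$. Hence
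$$T_r=A(u)\cup Z_r(u)\cup\{e(i,\sigma_i):i\in Z_r(u)\}$$
is an available team, and $w_\theta(T_r)\ge1$. The $g$ sets $T_r\setminus A(u)$ are pairwise disjoint, so one of them receives at most $\lambda/g$. The corresponding team receives at most $\lambda(1/g+k/h)$. The remaining claims are Lemma 3. ∎

**Corollary 1.** *The following hold for efficient DIC mechanisms in totally balanced games on forests.*

1. *For every $g\ge2$ and $\varepsilon>0$, there is an instance in which no mechanism is $(1/g+\varepsilon)$-stable at all profiles with blocking number at most $g$.*
2. *For every large $m$, there is an instance with $m$ initial players in which every mechanism has a profile $\theta$ and a coalition $T$ with*
$$w_\theta(T)\ge(1-\varepsilon_m)v(J_\theta),\qquad \phi^\theta(T)\le\varepsilon_m v(J_\theta),\qquad v(J_\theta)\ge1,$$
*where $\varepsilon_m=O(\log\log m/\log m)$.*
3. *Among packing games with closed teams, the best guarantee on profiles with at most $L$ available teams is $O(\log\log L/\log L)$.*

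*Proof.* For the first claim, take $k$ and $h/k$ sufficiently large in Theorem 3.

For the others, take $k=g^2$ and $h=g^3$. Then $\lambda=1+1/g$ and $\lambda(1/g+k/h)\le3/g$. The numbers of initial players and of available teams are at most $2g^{5g}$. Choose the largest $g$ for which this is at most $m$, or at most $L$, respectively. To reach exactly $m$ initial players, add players who belong to no team and can invite nobody. They do not affect the proof. ∎

Theorem 1 and Corollary 1(1) together show that the optimal guarantee for blocking number at most $b$ is exactly $1/b$. For $b=1$, Theorem 1 already gives a core allocation.

The proof is robust in three ways. It applies to the expected rewards of a randomized mechanism. It uses only $\phi^\theta(N)\le v(J_\theta)$, so discarding value does not help. If withholding may multiply a player's reward by a constant $\kappa$, then (2) becomes $\kappa\lambda/h$, and replacing $h$ by $\lceil\kappa\rceil h$ restores the bound.

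### 4.4 Games without Invitations

A rule on games with a fixed player set is *coalitionally monotonic* [13] if raising the value of a single coalition never lowers the reward of any of its members. The construction gives the following form of Young's theorem.

**Corollary 2.** *For large $n$, consider any efficient, non-negative, coalitionally monotonic rule on monotone totally balanced $n$-player games. There is such a game, with positive total value, in which a coalition worth at least $1-\varepsilon_n$ of the total receives at most $\varepsilon_n$ of it. Here $\varepsilon_n=O(\log\log n/\log n)$.*

*Proof.* For an arrangement or a cell $X$, let $v_X$ be the packing game on $\mathcal I$ whose teams are the sets $A(p)\cup Z(p)$ with $p$ open at $X$. As in Lemma 3, $v_X(\mathcal I)\le\lambda$. Let $u$ lie in a cell $Q$ of colour $t$. Then $v_u\le v_Q$, and by Lemma 2(2) they agree on coalitions that do not contain $j=u(o_t)$.

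Pass from $v_u$ to $v_Q$ by raising one coalition at a time, larger coalitions first. Every intermediate game is monotone. It is also totally balanced: on a set $U$ that has been processed, use a core vector of $v_Q$ restricted to $U$, and on any other set use one of $v_u$. Hence $j$ receives no more in $v_u$ than in $v_Q$.

For uniform $u$, this gives (2). The last step of the proof of Theorem 3 then applies to the teams $A(u)\cup Z_r(u)$. Choose the parameters and add idle players as in Corollary 1(2). ∎

## 5 From Individuals to Groups

Players who can leave together may also be able to withhold together. Call a mechanism *game-based* if its rewards depend on the profile only through the permission game $w_\theta$. The unweighted permission Shapley value and both mechanisms of Section 3 are game-based. For this class, group-DIC forces a polynomial loss.

**Theorem 4.** *For every integer $c\ge4$, there is a packing game with closed teams, on a forest of stars with $O(c^3\log c)$ initial players, in which no efficient, game-based, group-DIC mechanism is $4/c$-stable. Consequently, the best guarantee with $m$ initial players is $O((\log m/m)^{1/3})$.*

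*Proof.* Put $h=25c^2$. Let $z$ be the least even integer greater than $32\ln(h^2c)$, and put $\ell=cz$. The initial players form $h$ blocks $B_1,\dots,B_h$ of size $\ell$. For every subset $Y$ of a block and every $i\in Y$, player $i$ can invite a player $e(i,Y)$. Write $\widehat Y=Y\cup\{e(i,Y):i\in Y\}$.

For each pair $\{s,t\}$ of block indices, the *teams of that pair* are the sets
$$X\cup\bigcup_{r\notin\{s,t\}}\widehat{Y_r},$$
where $X\subseteq B_s\cup B_t$ has $3\ell/2$ members and each $Y_r\subseteq B_r$ is nonempty. These teams are closed. Suppose that a mechanism for their packing game has all the stated properties.

*The profiles.* Independently partition each block uniformly at random into $c$ classes of size $z$. At the profile $\theta^s$, the members of $B_s$ invite nobody, and every other initial player $i$ invites $e(i,Y)$, where $Y$ is her class. The profile $\theta^{st}=\theta^{ts}$ is the same, except that the members of $B_t$ also invite nobody.

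Only teams of pairs containing $s$ are available at $\theta^s$, and only teams of $\{s,t\}$ are available at $\theta^{st}$. All these teams contain at least $\ell/2$ members of $B_s$. By Lemma 1, the total value at either profile is at most $2$.

*Many players are well paid at $\theta^{st}$.* In each block other than $B_s$ and $B_t$, choose the class $Y$ for which $\widehat Y$ is paid least. These sets together receive at most $2/c$. By $4/c$-stability, every set $X$ of $3\ell/2$ members of $B_s\cup B_t$ receives at least $2/c$.

Apply this to the $3\ell/2$ members who are paid least. It follows that at least $\ell/2$ members of $B_s\cup B_t$ receive at least $\delta=4/(3c\ell)$. Call a player *well paid* at $\theta^{st}$ if she receives at least $\delta$ there. Call the ordered pair $(s,t)$ *good* if $B_t$ contains at least $\ell/4$ well-paid players. At least one of $(s,t)$ and $(t,s)$ is good.

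*Every class contains well-paid players.* The profile $\theta^{st}$ does not depend on the partition of $B_t$. Condition on this profile and suppose that $(s,t)$ is good. Each class of $B_t$ is then a uniformly random $z$-subset of $B_t$.

Hoeffding's inequality for sampling without replacement [6] bounds by $e^{-2z\eta^2}$ the probability that the mean of $z$ samples from $\{0,1\}$ falls at least $\eta$ below its expectation. With $\eta=1/8$, a class has fewer than $z/8$ well-paid members with probability at most $e^{-z/32}$. Since $h^2c\,e^{-z/32}<1$, we can fix partitions for which this happens to no class of $B_t$ for any good pair $(s,t)$.

*The rewards at some $\theta^s$ are too large.* There is an index $s$ such that $(s,t)$ is good for at least $(h-1)/2$ indices $t$. Fix such a $t$. Let $D$ consist of the members of $B_t$ who receive strictly more at $\theta^{st}$ than at $\theta^s$.

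Suppose $D$ meets every class of $B_t$. If its members withhold their invitations at $\theta^s$, the available teams become exactly those of $\theta^{st}$. By Lemma 1, the permission game becomes $w_{\theta^{st}}$. Since the mechanism is game-based, every member of $D$ strictly gains, contradicting group-DIC.

Thus some class of $B_t$ is disjoint from $D$. Its well-paid members each receive at least $\delta$ at $\theta^s$ as well, for a total of at least $z\delta/8=1/(6c^2)$. Summing over $t$, the mechanism pays at least $(h-1)/(12c^2)>2$ at $\theta^s$, a contradiction.

The number of initial players is $hcz=O(c^3\log c)$. Adding idle players gives the bound for all large $m$. ∎

Finally, suppose that a group can redistribute its rewards. A mechanism *resists side payments* if $\phi^\theta(D)\ge\phi^{\theta'}(D)$ for every withholding $\theta'$ by $D$ from $\theta$.

**Proposition 1.** *Dividing the value equally among the $m$ initial players is efficient, resists side payments and is $1/m$-stable. For every $m\ge2$, there is a totally balanced game on a forest in which no efficient mechanism that resists side payments is $\rho$-stable for any $\rho>2/m$.*

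*Proof.* Withholding cannot raise $v(J_\theta)$, and every coalition of positive value contains an initial player. This proves the first claim.

For the second, let each $i\in\mathcal I$ be able to invite a player $e(i,j)$ for each other $j\in\mathcal I$. Take the packing game whose teams are $\mathcal I$ and the sets $\{j,i,e(i,j)\}$. Without invitations the total value is $1$, and some initial player $j$ receives at most $1/m$.

Now let every initial player $i\ne j$ invite $e(i,j)$. All available teams contain $j$, so the total is still $1$. The group $N\setminus\{j\}$ can return to the first profile by withholding. Hence the reward $x$ of player $j$ is still at most $1/m$. One of the teams $\{j,i,e(i,j)\}$ then receives at most $x+(1-x)/(m-1)\le2/m$. ∎

## 6 Conclusion

Invitation incentives can force a mechanism to pay almost nothing to a coalition that could produce almost everything, even though a core allocation always exists. In terms of the blocking number, paying a smallest set of gatekeepers gives exactly the best worst-case guarantee. For packing games with closed teams, it is also nearly optimal in terms of the number of available teams.

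Two quantitative questions remain for totally balanced games on forests. The first is whether some DIC mechanism is $1/\mathrm{polylog}(m)$-stable. The second is the correct exponent, between $1/3$ and $1/2$, for game-based group-DIC mechanisms.
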